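\documentclass[10pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Yang--Baxter Equation in the Non-Commutative\\ Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We identify the limit in the Central Limit Theorem for an arbitrary infinite exchangeable sequence of bounded variables in a tracial non-commutative probability space. After conditioning on infinitely many terms of the sequence, the interchange of two other terms defines a solution of the Yang--Baxter equation. The conditionally centered sums converge in moments to the operator-valued Brownian motion twisted by this solution.

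We also treat $d$-dimensional arrays which need not be exchangeable, but which satisfy the singleton condition, have uniformly bounded moments, and obey a law of large numbers for the covariances. For them we prove an asymptotic inequality between mixed moments of orders four and eight. The cases of equality are exactly those in which the sums converge to a scalar twisted Brownian motion. In particular, this gives a necessary and sufficient condition for the convergence of such arrays to $q$-Brownian motion.
\end{abstract}

\section{Introduction}

In non-commutative probability, the limit in the Central Limit Theorem (CLT) depends on the way in which the summands fail to commute. Independent commuting variables lead to the Gaussian law, and free variables lead to the semicircle law (\cite{V85}). Variables that commute or anticommute at random lead to the $q$-Gaussian laws (\cite{BS91}, \cite{S92}). These limits belong to a family constructed by Bo\.{z}ejko and Speicher (\cite{BS94}), in which the number $q$ is replaced by an operator that solves the Yang--Baxter equation. We will call its members twisted Brownian motions. An operator-valued version was introduced in \cite{KW}.

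Each of these limit theorems starts from a rule for computing mixed moments. Kargin (\cite{K07}) showed that in the free case the rule can be relaxed to what he called Condition A, and he raised the question of a multivariate version. The first part of Condition A is the singleton condition: a moment vanishes if some variable occurs in it only once. The other two parts still prescribe moments of all orders. Later results, such as \cite{Au} and \cite{DJ}, assume an approximate or a partial form of freeness. It is natural to ask what the limit is when no such rule is given.

In this paper we show that exchangeability alone produces a rule. Take an exchangeable sequence of bounded variables in a tracial space, set aside infinitely many of its terms, and use the algebra that they generate as the algebra of coefficients. Let $R$ be the operator that gives the best approximation of a product of two of the remaining variables by products taken in the opposite order. We prove that $R$ always satisfies the Yang--Baxter equation, and that the central limit is the Brownian motion twisted by $R$ (Theorem \ref{exch}). One consequence is a non-commutative analogue, for bounded variables, of Freedman's theorem on rotation-invariant sequences.

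We then determine when the limit is a twisted Brownian motion with scalar coefficients (Theorem \ref{crit}). Here exchangeability is replaced by the singleton condition, bounds on moments, and a law of large numbers for the covariances. The mixed moments of order four define a matrix $R$, and they give an asymptotic lower bound for one mixed moment of order eight. The bound is attained if and only if $R$ solves the Yang--Baxter equation and the sums converge to the corresponding Brownian motion. In dimension one, the condition for convergence to $q$-Brownian motion is that two numbers tend to $q$ and $q^{4}$. No commutation relations are assumed.

The first proof borrows a device from Aldous' work on exchangeable arrays (\cite{Al}), namely, moving unwanted indices into the part of the sequence that was set aside. The second proof is modelled on the theorem of Chung, Graham and Wilson (\cite{CGW}) that the densities of edges and of four-cycles can force a graph to be quasi-random.

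The closest results to Theorem \ref{exch} are the general CLTs in \cite{SW} and \cite{BS96}, and K\"{o}stler's de Finetti theorem with its operator-valued CLT (\cite{Ko}). They express the limit moments as sums over pairings, with weights that are moments of the original sequence. Gu\c{t}\u{a} and Maassen (\cite{GM}) realize such limits on a space built from a sequence of representations of symmetric groups. What we add is that all the weights are generated by one Yang--Baxter operator. The closest results to Theorem \ref{crit} are those in \cite{S92} and \cite{COY}, where every two variables are assumed to commute, to anticommute, or to be free. The block matrix $T$ in our proof appears in \cite{BKNPW}, where its largest eigenvalue is used to bound the norms of Gaussian matrices. That paper also has a $q$-deformed norm bound. We use the Schatten $4$-norm of $T$, which is determined by a moment and therefore also leads to a necessary condition.

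Section 2 contains the definitions and the statements. Section 3 gives examples, which show that the conditioning and the order eight are both needed. The proofs are in Section 4, and Section 5 has some final remarks.

\section{Background and Main Theorems}

Throughout the paper, $\A$ is a von Neumann algebra and $E$ is a faithful normal tracial state on it. We write $\Vert X\Vert_{p}=(E|X|^{p})^{1/p}$ and $\langle X,Y\rangle=E(X^{\ast}Y)$. A \emph{random variable} is an operator that belongs to $L^{p}(\A)$ for all $p<\infty$. It is \emph{bounded} if it belongs to $\A$. We use the H\"{o}lder inequality for these norms without comment (see \cite{FK}).

A \emph{pairing} of $\{1,\ldots,m\}$ is a partition into two-element sets, which we call \emph{chords}. Chords $\{r,s\}$ and $\{r',s'\}$ \emph{cross} if $r<r'<s<s'$. The number of crossings of a pairing $\pi$ is denoted $\mathrm{cr}(\pi)$.

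Let us describe the limit processes. Let $\B\subset\A$ be a von Neumann subalgebra, with trace-preserving conditional expectation $E_{\B}$. Let $\K\subset\A$ be a subspace which is closed under adjoints and under multiplication by $\B$ on either side. Put $\HH_{0}=L^{2}(\B)$. For $n\geq1$, let $\HH_{n}$ be the Hilbert space obtained from $\K^{\otimes n}$ and the form
\[
\langle x_{1}\otimes\cdots\otimes x_{n},\,y_{1}\otimes\cdots\otimes y_{n}\rangle
=E\big(x_{n}^{\ast}\cdots E_{\B}(x_{2}^{\ast}E_{\B}(x_{1}^{\ast}y_{1})y_{2})\cdots y_{n}\big).
\]
This is the $n$-th relative tensor power of $\HH_{1}$ over $\B$. For $x\in\K$, the operator $\ell_{x}\eta=x\otimes\eta$ maps $\HH_{n}$ to $\HH_{n+1}$, where $\ell_{x}b=xb$ for $b\in\B$. Its norm is at most $\Vert E_{\B}(x^{\ast}x)\Vert^{1/2}$, and
\[
\ell_{x}^{\ast}(y_{1}\otimes\cdots\otimes y_{n})=E_{\B}(x^{\ast}y_{1})\,y_{2}\otimes\cdots\otimes y_{n}.
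\]
Suppose that a bounded operator $R$ on $\HH_{2}$ commutes with the left and right actions of $\B$. By a standard property of relative tensor products, it can be applied to the factors $k$ and $k+1$ of $\HH_{n}$. The resulting operator $R_{k}$ has norm at most $\Vert R\Vert$.

\begin{definition}
Such an operator $R$ is a \emph{twist} if $R=R^{\ast}$, $\Vert R\Vert\leq1$, and it satisfies the Yang--Baxter equation
\begin{equation}
R_{1}R_{2}R_{1}=R_{2}R_{1}R_{2}. \label{YB}
\end{equation}
\end{definition}

For a pairing $\pi$ and $x_{1},\ldots,x_{m}\in\K$, we define a \emph{weight} $w_{\pi}(x_{1},\ldots,x_{m})$. Start with the vector $I\in\HH_{0}$ and read the points in the order $s=m,\ldots,1$. Keep a list of the open chords, that is, those of which only the right end has been read.
\begin{enumerate}
\item If $s$ is the right end of a chord, apply $\ell_{x_{s}}$ and put the chord at the head of the list.
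\item If $s$ is the left end of the $k$-th chord in the list, apply $\ell_{x_{s}^{\ast}}^{\ast}R_{1}\cdots R_{k-1}$ and delete the chord from the list.
\end{enumerate}
The final vector lies in $\HH_{0}$, and $w_{\pi}$ is its expectation. Note that $R$ is applied once for each crossing.

\begin{definition}
The \emph{Brownian motion with twist $R$} is a family $Z(x,t)$, $x\in\K$, $0\leq t\leq1$, with the joint moments
\begin{equation}
E\big(Z(x_{1},t_{1})\cdots Z(x_{m},t_{m})\big)=\sum_{\pi}w_{\pi}(x_{1},\ldots,x_{m})\prod_{\{r,s\}\in\pi}\min(t_{r},t_{s}), \label{wick}
\end{equation}
where the sum is over all pairings of $\{1,\ldots,m\}$.
\end{definition}

Rules 1 and 2 list the terms of the creation and annihilation operators of \cite{BS94} and \cite{KW}, so (\ref{wick}) gives the vacuum moments of the field operators on the twisted Fock space. In the \emph{scalar case}, $\B=\C$ and $\K=\C^{d}$, with an orthonormal basis of self-adjoint elements $e_{1},\ldots,e_{d}$. If $d=1$, then a twist is a number $q\in[-1,1]$, the weight is $q^{\mathrm{cr}(\pi)}$, and $Z$ is the $q$-Brownian motion. For $q=0$ this is the free Brownian motion, and for $q=1$ it is the classical one. Convergence of processes will always mean convergence of all joint moments.

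A sequence is \emph{exchangeable} if its joint moments are invariant under permutations of the indices. Any infinite exchangeable sequence can be indexed by $\mathbb{Z}$, and we do so. Let
\[
\B=W^{\ast}(\xi_{i}:i\leq0),\qquad \K=\{x\in W^{\ast}(\xi_{i}:i\leq1):E_{\B}(x)=0\},
\]
where $W^{\ast}$ denotes the generated von Neumann algebra. For $x\in\K$ and $i\geq1$, let $x(i)$ be the image of $x$ under the isomorphism that fixes $\B$ and sends $\xi_{1}$ to $\xi_{i}$. The basic example is $x(i)=\xi_{i}-E_{\B}(\xi_{i})$.

\begin{theorem}
\label{exch}Let $\{\xi_{i}\}_{i\in\mathbb{Z}}$ be an exchangeable sequence of bounded self-adjoint random variables, or of tuples of such variables. Then the formula
\begin{equation}
\langle y^{\ast}\otimes x^{\ast},R(u\otimes v)\rangle=E\big(x(1)\,y(2)\,u(1)\,v(2)\big),\qquad x,y,u,v\in\K, \label{defR}
\end{equation}
defines a twist $R$, and the process
\[
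S_{N}(x,t)=N^{-1/2}\sum_{1\leq i\leq Nt}x(i)
\]
converges to the Brownian motion with twist $R$.
\end{theorem}

Since $\K$ is a bimodule, the theorem also describes the moments in which elements of $\B$ stand between the sums.

\begin{corollary}
\label{cor1}(a) In Theorem \ref{exch}, let $x=x^{\ast}$ and $\sigma^{2}=\Vert E_{\B}(x^{2})\Vert$. If $\Vert R\Vert<1$, then the limit law of $S_{N}(x,1)$ is supported on $\{|\lambda|\leq2\sigma/\sqrt{1-\Vert R\Vert}\}$.\newline
(b) Suppose that $\xi_{i}$, $i\in\mathbb{Z}$, are bounded and self-adjoint, and that their joint moments are invariant under orthogonal transformations of any finite number of them. Then for all $b_{s}\in\B$ and all positive $i_{s}$,
\[
E(b_{1}\xi_{i_{1}}\cdots b_{m}\xi_{i_{m}})=\sum_{\pi}w_{\pi}(b_{1}\xi_{1},\ldots,b_{m}\xi_{1}),
\]
where the sum is over the pairings that join only equal indices.
\end{corollary}

Part (b) says that a rotation-invariant sequence is conditionally a twisted Gaussian family. Commuting sequences of this kind are conditionally Gaussian (\cite{Fr}). Under the stronger assumption of invariance under quantum rotations, they are conditionally free and semicircular (\cite{Cu}).

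We now drop exchangeability. For every $N$, let $\xi_{i}^{a}$, $1\leq i\leq N$, $1\leq a\leq d$, be self-adjoint random variables. The variables and the algebra may depend on $N$, but $d$ is fixed. We say that the array satisfies \emph{Condition S} if
\[
E(\xi_{k}^{a}\xi_{i_{1}}^{a_{1}}\cdots\xi_{i_{n}}^{a_{n}})=0\quad\text{whenever }n\geq0\text{ and }k\notin\{i_{1},\ldots,i_{n}\}.
\]
This is the singleton condition. Define
\begin{align*}
S_{N}^{a}(t)&=N^{-1/2}\sum_{i\leq Nt}\xi_{i}^{a},\qquad\quad V_{N}^{ab}(t)=N^{-1}\sum_{i\leq Nt}\xi_{i}^{a}\xi_{i}^{b},\\
r_{N}(a,b,a',b')&=N^{-2}\sum_{i,j}E(\xi_{i}^{a}\xi_{j}^{b}\xi_{i}^{a'}\xi_{j}^{b'}),\\
\beta_{N}&=N^{-4}\sum_{i,j,k,l}\ \sum_{a,b,c,h}E(\xi_{i}^{a}\xi_{j}^{b}\xi_{k}^{c}\xi_{l}^{h}\,\xi_{j}^{b}\xi_{i}^{a}\xi_{l}^{h}\xi_{k}^{c}).
\end{align*}
Because $E$ is a trace, $r_{N}$ is \emph{cyclic}, that is, invariant under cyclic shifts of its four arguments. A function $r$ of four arguments defines two $d^{2}\times d^{2}$ matrices:
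\begin{equation}
R(e_{a}\otimes e_{b})=\sum_{a',b'}r(a,b,a',b')\,e_{b'}\otimes e_{a'},\qquad Q_{(b,b'),(a,a')}=r(a,b,a',b'). \label{RQ}
\end{equation}
We write $R_{N}$ and $Q_{N}$ for the matrices defined by $r_{N}$, and $\tr$ for the sum of the diagonal entries. The process $S_{N}^{a}(t)$ will be compared with $Z(e_{a},t)$.

\begin{theorem}
\label{crit}Suppose that\newline
(i) the array satisfies Condition S;\newline
(ii) for every $p<\infty$, the norms $\Vert\xi_{i}^{a}\Vert_{p}$ are bounded uniformly in $N$, $i$ and $a$;\newline
(iii) $\Vert V_{N}^{ab}(t)-t\delta_{ab}I\Vert_{2}\rightarrow0$ for all $a$, $b$ and $t\in[0,1]$;\newline
(iv) $r_{N}\rightarrow r$.\newline
Then
\[
\liminf_{N\rightarrow\infty}\beta_{N}\geq\tr Q^{4}.
\]
Moreover, $\beta_{N}\rightarrow\tr Q^{4}$ if and only if $R$ is a twist and $S_{N}$ converges to the scalar Brownian motion with twist $R$. Every twist on $\C^{d}\otimes\C^{d}$ with a cyclic $r$ arises in this way.
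\end{theorem}

Under (ii), assumption (iv) always holds along a subsequence. Assumptions (iii) and (iv) are in fact necessary for convergence to a scalar twisted Brownian motion, and this leads to parts (a) and (b) below.

\begin{corollary}
\label{cor2}Assume only (i) and (ii).\newline
(a) If the joint moments of $S_{N}$ of orders $2$, $4$ and $8$ converge to those of a scalar twisted Brownian motion, then all its joint moments do.\newline
(b) For $d=1$, the process $S_{N}$ converges to the $q$-Brownian motion if and only if $V_{N}(t)\rightarrow tI$ in $L^{2}$ for every $t$, $r_{N}\rightarrow q$, and $\beta_{N}\rightarrow q^{4}$.\newline
(c) If $d=1$ and the operator norms of $\xi_{i}$ are uniformly bounded, then every limit point of the spectral measures of $S_{N}(1)$ is the law of a variable $Z(x,1)$ from Theorem \ref{exch}.
\end{corollary}

\section{Examples}

\textbf{Condition A.} Consider a sequence that satisfies the assumptions of the main theorem in \cite{K07}, normalized so that the average variance tends to $1$. These assumptions include (i) and (ii). Condition A(2) gives $E(\xi_{i}^{2}\xi_{k}^{2})=E(\xi_{i}^{2})E(\xi_{k}^{2})$ for $i\neq k$, which implies (iii). Take a term of $r_{N}$ or $\beta_{N}$ with distinct indices and apply Condition A(3) to the largest index. One of the resulting factors is the expectation of one variable or of a product of two different variables, so it is zero. Hence $r_{N}\rightarrow0$ and $\beta_{N}\rightarrow0$, and $S_{N}$ converges to the free Brownian motion. Theorem \ref{crit} with $R=0$ is a multivariate form of this result.

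\medskip

\textbf{Gaussian matrices.} For every $N$, let $X$ be a centered Hermitian Gaussian matrix with arbitrary correlations between its entries, and let $E$ be the expected normalized trace. Suppose that $E(X^{2})=1$ and that every moment of $X$ is bounded in $N$. Then independent copies $X_{1},X_{2},\ldots$ of $X$ converge in joint moments to a standard $q$-Gaussian family if and only if
\[
E(X_{1}^{2}X_{2}^{2})\rightarrow1,\qquad E(X_{1}X_{2}X_{1}X_{2})\rightarrow q,\qquad E(X_{1}X_{2}X_{3}X_{4}X_{2}X_{1}X_{4}X_{3})\rightarrow q^{4}.
\]
Necessity is clear. For sufficiency, put $\xi_{i}=X_{i}$. The three limits are then the three conditions of Corollary \ref{cor2}(b), and the normalized increments of $S_{N}$ are again independent copies of $X$.

\medskip

\textbf{Random signs.} The next model is a variant of those in \cite{S92} and \cite{COY}. Let $W:[0,1]^{2}\rightarrow[-1,1]$ be symmetric and measurable. Choose independent uniform points $u_{i}\in[0,1]$ and then, for $i\neq j$, independent signs $\epsilon_{ij}=\epsilon_{ji}$ with means $W(u_{i},u_{j})$. Let $\xi_{i}$ be self-adjoint unitaries with $\xi_{i}\xi_{j}=\epsilon_{ij}\xi_{j}\xi_{i}$. Take the trace that vanishes on all non-empty products of distinct generators, and average it over the signs.

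This sequence is exchangeable and satisfies (i)--(iv). Let $G_{\pi}$ be the graph whose vertices are the chords of $\pi$ and whose edges are the crossings. The moment whose pattern of indices is $\pi$ equals
\[
t(G_{\pi},W)=\int\prod_{\{c,c'\}\text{ an edge}}W(u_{c},u_{c'})\prod_{c}du_{c}.
\]
The twist of Theorem \ref{exch} acts on $\xi_{1}\xi_{2}=\epsilon_{12}\xi_{2}\xi_{1}$ by replacing $\epsilon_{12}$ with its conditional expectation given the signs $\epsilon_{ik}$, $i\leq2$, $k\leq0$.

Now let $|q|<1$, $0<\delta\leq1-|q|$, and $W(u,v)=q+\delta\cos2\pi(u+v)$. This kernel has the eigenvalue $q$ on constants, and its other non-zero eigenvalues are $\pm\delta/2$. The edge, the path with two edges, and the triangle therefore have weights $q$, $q^{2}$ and $q^{3}$. It follows that all joint moments of $S_{N}$ of order at most $7$ converge to those of the $q$-Brownian motion. However, $\beta_{N}\rightarrow q^{4}+\delta^{4}/8$. So the order $8$ in Corollary \ref{cor2} cannot be lowered, for any $q\in(-1,1)$.

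The same example shows why we condition on $\B$ rather than on the tail algebra. Disjoint groups of these variables are independent, so the tail algebra is $\C$. The centered part of $W^{\ast}(\xi_{1})$ is one-dimensional. The analogue of Theorem \ref{exch} over the tail algebra would thus predict the $q$-Brownian motion, which is not the limit.

Finally, the mixed moments in Theorem \ref{crit} cannot be replaced by a finite number of moments of the total sum.

\begin{proposition}
For every $n\geq2$, there is a kernel $W$ such that the moments of $S_{N}(1)$ of order less than $2n$ converge to those of the semicircle law, but the moment of order $2n$ does not.
\end{proposition}

\textbf{Proof:} Allow $W$ to be defined on $[0,p]^{2}$ for any $p>0$, with Lebesgue measure. Let $\kappa_{k}(W)$ be the sum of $t(G_{\pi},W)$ over the pairings of $2k$ points for which $G_{\pi}$ is connected. The weights are multiplicative over connected components. Hence, for $p=1$, $\kappa_{k}$ is the free cumulant of order $2k$ of the limit law (compare \cite{Le}). Let $\mathcal{C}\subset\mathbb{R}^{n-1}$ be the set of all vectors $(\kappa_{2},\ldots,\kappa_{n})$. Block-diagonal kernels show that $\mathcal{C}$ is closed under addition. Stretching the interval by a factor $c$ multiplies $\kappa_{k}$ by $c^{k}$.

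For $W=1$ all $\kappa_{k}$ are positive. Each $\kappa_{k}$ can also be negative. For even $k$, take $W=-\delta$ with a small $\delta>0$. The leading term comes from trees and is a positive multiple of $(-\delta)^{k-1}$. For odd $k$, take $W=-\delta f(u)f(v)$, where $f=\pm1$ has mean zero. Only graphs with even degrees contribute, so the leading term comes from the $k$-cycle and is a positive multiple of $(-\delta)^{k}$. (Paths and cycles do occur as graphs $G_{\pi}$.)

Letting $c\rightarrow0$, we see that no non-zero linear form is non-negative on $\mathcal{C}$. Therefore finitely many elements of $\mathcal{C}$ generate $\mathbb{R}^{n-1}$ as a convex cone. Rounding the coefficients to integers shows that every vector lies within a fixed distance of $\mathcal{C}$. Next, the sums of $n-1$ stretched copies of $W=1$ cover an open set, because the Jacobian is a non-zero multiple of a Vandermonde determinant. By additivity, $\mathcal{C}$ contains arbitrarily large balls. Together these facts give $\mathcal{C}=\mathbb{R}^{n-1}$. It remains to take a kernel with the vector $(0,\ldots,0,1)$ and stretch it to $p=1$. QED.

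\section{Proofs of the Main Results}

\textbf{Outline of Proof:} In both theorems, the singleton condition reduces the moments of the sums to words in which every index occurs twice. Suppose that two neighboring letters of such a word belong to crossing chords. We show that they can be interchanged at the cost of applying $R$, whatever the rest of the word is. Removing the crossings one by one gives the weights $w_{\pi}$. Three mutually crossing chords can be uncrossed in two ways, and comparing them gives the Yang--Baxter equation. In Theorem \ref{exch} the interchange is exact. In Theorem \ref{crit} it has an error, which is controlled by $\beta_{N}-\tr Q_{N}^{4}$.

\medskip

We begin with the reduction, which is standard (\cite{SW}, \cite{K07}). Let $\pi$ be a pairing of $m$ points, with a time $t_{c}\in[0,1]$ attached to every chord $c$. Define a linear functional on $(\C^{d})^{\otimes m}$ by
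\[
\Sigma_{\pi}(e_{a_{1}}\otimes\cdots\otimes e_{a_{m}})=N^{-m/2}\sum E(\xi_{i_{1}}^{a_{1}}\cdots\xi_{i_{m}}^{a_{m}}).
\]
In this sum the two ends of a chord $c$ carry the same index, which runs from $1$ to $Nt_{c}$ independently of the other chords. Under (i) and (ii),
\begin{equation}
E\big(S_{N}^{a_{1}}(t_{1})\cdots S_{N}^{a_{m}}(t_{m})\big)=\sum_{\pi}\Sigma_{\pi}(e_{a_{1}}\otimes\cdots\otimes e_{a_{m}})+O(N^{-1/2}), \label{pairs}
\end{equation}
where $t_{\{r,s\}}=\min(t_{r},t_{s})$. Indeed, a term of the left-hand side vanishes if some index occurs once. The terms in which every index occurs exactly twice appear once on each side. All other terms involve at most $(m-1)/2$ different indices. There are $O(N^{(m-1)/2})$ of them, and each expectation is bounded. This argument does not use self-adjointness.

\bigskip

\textbf{Proof of Theorem \ref{exch}:} We may assume that $\A$ is generated by the $\xi_{i}$. For a set $F$ of positive integers, let $\A_{F}$ be the von Neumann algebra generated by $\B$ and by $\xi_{i}$, $i\in F$. In particular, $\A_{\emptyset}=\B$.

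\begin{lemma}
\label{move}For every set $F$ of positive integers there are $\ast$-homomorphisms $\theta_{n}:\A\rightarrow\A$ such that $\theta_{n}(\A_{G})\subset\A_{F\cap G}$ for all $G$, and
\[
E(\zeta c)=\lim_{n\rightarrow\infty}E(\zeta\,\theta_{n}(c))\qquad\text{for all }\zeta\in L^{2}(\A_{F})\text{ and }c\in\A.
\]
\end{lemma}

\textbf{Proof:} Choose an injection $\phi_{n}:\mathbb{Z}\rightarrow\mathbb{Z}$ that fixes the points of $F\cup\{-n,\ldots,0\}$ and sends all other integers below $-n$. By exchangeability, $\xi_{i}\mapsto\xi_{\phi_{n}(i)}$ preserves joint moments. It therefore extends to a normal trace-preserving $\ast$-homomorphism $\theta_{n}$, and to an isometry of $L^{2}(\A)$. The inclusions hold by construction.

A polynomial in the generators of $\A_{F}$ is fixed by $\theta_{n}$ for large $n$. These polynomials are dense in $L^{2}(\A_{F})$, so $\Vert\theta_{n}\zeta-\zeta\Vert_{2}\rightarrow0$. Since $E(\zeta c)=E(\theta_{n}(\zeta)\theta_{n}(c))$ and $\Vert\theta_{n}(c)\Vert_{2}=\Vert c\Vert_{2}$, the limit follows. QED.

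\medskip

Taking $F=\{i\}$ and $\zeta=z-E_{\B}(z)$, we obtain conditional independence (compare \cite{Ko}):
\begin{equation}
E(zc)=E(E_{\B}(z)\,c)\qquad\text{if }z\in\A_{\{i\}},\ c\in\A_{G},\ i\notin G. \label{indep}
\end{equation}
For a sequence $\mathbf{i}=(i_{1},\ldots,i_{n})$ of distinct positive integers, put
\[
\Gamma_{\mathbf{i}}(x_{1}\otimes\cdots\otimes x_{n})=x_{1}(i_{1})\cdots x_{n}(i_{n}).
\]
Apply (\ref{indep}) successively to $i_{1},\ldots,i_{n}$ in the scalar product of two such words. This shows that $\Gamma_{\mathbf{i}}$ extends to an isometry from $\HH_{n}$ into $L^{2}(\A)$. It commutes with both actions of $\B$. For the empty sequence, $\Gamma$ is the inclusion of $L^{2}(\B)$.

Define
\[
R=\Gamma_{21}^{\ast}\Gamma_{12}.
\]
This operator satisfies (\ref{defR}), is a contraction, and commutes with both actions of $\B$. By exchangeability, $R=\Gamma_{ji}^{\ast}\Gamma_{ij}$ for all distinct positive $i$ and $j$. In particular, $R=R^{\ast}$. The next lemma is the main step.

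\begin{lemma}
\label{swap}Let $i=i_{k}$ and $j=i_{k+1}$ be neighbors in $\mathbf{i}$, and let $\mathbf{i}'$ be obtained by interchanging them. Suppose that $a\in\A_{G}$ with $j\notin G$, and $b\in\A_{G'}$ with $i\notin G'$. Then for every $\eta\in\HH_{n}$,
\[
E\big(\Gamma_{\mathbf{i}}(\eta)\,ab\big)=E\big(\Gamma_{\mathbf{i}'}(R_{k}\eta)\,ab\big).
\]
\end{lemma}

\textbf{Proof:} First let $n=2$ and put $\zeta=\Gamma_{ij}\eta-\Gamma_{ji}R\eta$. By the definition of $R$, this vector is orthogonal to the range of $\Gamma_{ji}$. We need to show that $E(\zeta ab)=0$. Lemma \ref{move} with $F=\{i,j\}$ gives
\[
E(\zeta ab)=\lim_{l\rightarrow\infty}E\big(\zeta\,\theta_{l}(a)\theta_{l}(b)\big),\qquad\theta_{l}(a)\in\A_{\{i\}},\quad\theta_{l}(b)\in\A_{\{j\}}.
\]
So it is enough to treat $a\in\A_{\{i\}}$ and $b\in\A_{\{j\}}$.

If $E_{\B}(a)=E_{\B}(b)=0$, then $(ab)^{\ast}=b^{\ast}a^{\ast}$ lies in the range of $\Gamma_{ji}$, and therefore $E(\zeta ab)=0$. If $a$ or $b$ lies in $\B$, then $ab$ lies in $\A_{\{j\}}$ or in $\A_{\{i\}}$. By (\ref{indep}) and the trace property, both of these algebras are orthogonal to the ranges of $\Gamma_{ij}$ and $\Gamma_{ji}$. So again $E(\zeta ab)=0$. By linearity, this settles the case $n=2$.

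For general $n$, both sides are linear and continuous in $\eta$. We can therefore take $\eta=x_{1}\otimes\cdots\otimes x_{n}$. Let $u$ and $v$ be the products of the letters $x_{s}(i_{s})$ with $s<k$ and with $s>k+1$, respectively. Let $\zeta$ be the vector defined above for $x_{k}\otimes x_{k+1}$. The difference of the two sides is
\[
E(u\zeta v\,ab)=E\big(\zeta\,(va)(bu)\big).
\]
The factor $va$ does not involve the index $j$, and $bu$ does not involve $i$. Hence the difference is zero by the case $n=2$. QED.

\medskip

Let us prove (\ref{YB}). For $\omega=y_{3}^{\ast}\otimes y_{2}^{\ast}\otimes y_{1}^{\ast}$ and $\eta\in\HH_{3}$, we have
\[
\langle\Gamma_{321}\omega,\Gamma_{123}\eta\rangle=E\big(\Gamma_{123}(\eta)\,y_{1}(1)y_{2}(2)y_{3}(3)\big).
\]
If $i<j$, the word $y_{1}(1)y_{2}(2)y_{3}(3)$ can be written as $ab$, where $a$ does not involve $j$ and $b$ does not involve $i$. Hence Lemma \ref{swap} allows us to interchange any two neighbors that stand in increasing order. The two routes
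\[
123\rightarrow213\rightarrow231\rightarrow321\qquad\text{and}\qquad123\rightarrow132\rightarrow312\rightarrow321
\]
show that the scalar product equals both $\langle\omega,R_{1}R_{2}R_{1}\eta\rangle$ and $\langle\omega,R_{2}R_{1}R_{2}\eta\rangle$. Thus $R$ is a twist.

It remains to compute the limit. By (\ref{indep}), the tuples $(x_{1}(i),\ldots,x_{m}(i))$ satisfy Condition S, so (\ref{pairs}) applies. In $\Sigma_{\pi}$, the terms in which two chords have the same index contribute $O(1/N)$. It is therefore enough to show that
\begin{equation}
E\big(x_{1}(j_{1})\cdots x_{m}(j_{m})\big)=w_{\pi}(x_{1},\ldots,x_{m}) \label{word}
\end{equation}
when the two ends of each chord of $\pi$ have the same index and different chords have different indices.

Read the word from right to left. We claim that at every stage the left-hand side of (\ref{word}) equals $E(c\,\Gamma_{\mathbf{i}}\eta)$. Here $c$ is the unread part of the word, $\mathbf{i}$ lists the indices of the open chords, and $\eta$ is the current vector in the definition of $w_{\pi}$. This is true at the start. Write $c=c'x(j)$. If $x(j)$ is the right end of a chord, then
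\[
x(j)\,\Gamma_{\mathbf{i}}\eta=\Gamma_{(j,\mathbf{i})}\ell_{x}\eta,
\]
which is rule 1.

Otherwise $j=i_{k}$ for some $k$, and $c'$ does not involve $j$. Let $\mathbf{i}^{\circ}$ be $\mathbf{i}$ with $j$ deleted. Lemma \ref{swap}, with $a=c'$ and $b=x(j)$, allows us to move $j$ past its left neighbor. We do this $k-1$ times and then apply (\ref{indep}) to the two adjacent letters with index $j$:
\[
E\big(c'x(j)\,\Gamma_{\mathbf{i}}\eta\big)=E\big(c'x(j)\,\Gamma_{(j,\mathbf{i}^{\circ})}R_{1}\cdots R_{k-1}\eta\big)=E\big(c'\,\Gamma_{\mathbf{i}^{\circ}}\ell_{x^{\ast}}^{\ast}R_{1}\cdots R_{k-1}\eta\big).
\]
The second equality is checked with an elementary tensor in place of $R_{1}\cdots R_{k-1}\eta$, and it extends by continuity. This is rule 2. The claim follows by induction, and at the last stage it is (\ref{word}). QED.

\bigskip

\textbf{Proof of Corollary \ref{cor1}:} (a) By its definition, $|w_{\pi}(x,\ldots,x)|\leq\sigma^{m}\Vert R\Vert^{\mathrm{cr}(\pi)}$. So the limit moments are bounded by those of the $q$-Gaussian law with variance $\sigma^{2}$ and $q=\Vert R\Vert$. That law is supported on $\{|\lambda|\leq2\sigma/\sqrt{1-q}\}$ (\cite{BS91}).

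(b) The sequence is exchangeable, and the symmetry $\xi_{1}\mapsto-\xi_{1}$ gives $\xi_{1}\in\K$. Let $n=\max i_{s}$ and let $N$ be a multiple of $n$. By rotation invariance, the variables
\[
\sqrt{n}\,\big(S_{N}(\xi_{1},k/n)-S_{N}(\xi_{1},(k-1)/n)\big),\qquad k=1,\ldots,n,
\]
have the same joint moments with $\B$ as $\xi_{1},\ldots,\xi_{n}$. Now let $N\rightarrow\infty$ and use (\ref{wick}). QED.

\bigskip

\textbf{Proof of Theorem \ref{crit}:} The implied constants below depend only on $d$, on the bounds in (ii), and on the order of the moment. Put
\[
\varepsilon_{N}=\max_{a,b}\sup_{t}\Vert V_{N}^{ab}(t)-t\delta_{ab}I\Vert_{2}.
\]
Since $\Vert V_{N}^{ab}(t)-V_{N}^{ab}(s)\Vert_{2}=O(|t-s|+1/N)$, assumption (iii) implies that $\varepsilon_{N}\rightarrow0$.

For a square matrix $M$ whose entries are random variables, let $\Tr M$ be the sum of the expectations of its diagonal entries. This is a trace, and we use the norms $\Vert M\Vert_{p}$ that it defines, also for rectangular matrices. Define a $dN\times dN$ matrix $T$ and a $dN\times d^{2}$ matrix $U$ by
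\[
T_{(j,b),(i,a)}=N^{-1}\xi_{i}^{a}\xi_{j}^{b},\qquad U_{(i,a),(c,c')}=N^{-1/2}\delta_{ac}\,\xi_{i}^{c'}.
\]
Note the reversed order of the factors in $T$. The matrix $T$ is self-adjoint. If we suppress the upper indices, then
\[
T_{ik}T_{kj}T_{jl}T_{li}=N^{-4}\,\xi_{k}\xi_{i}\,\xi_{j}\xi_{k}\,\xi_{l}\xi_{j}\,\xi_{i}\xi_{l}.
\]
Moving the first letter to the end, we find that $\Tr T^{4}=\beta_{N}$. Next,
\[
(U^{\ast}TU)_{(b,b'),(a,a')}=N^{-2}\sum_{i,j}\xi_{j}^{b'}\xi_{i}^{a}\xi_{j}^{b}\xi_{i}^{a'}.
\]
The entrywise expectation of $U^{\ast}TU$ is therefore $Q_{N}$, and so $Q_{N}$ is Hermitian. Put $\Delta=T-UQ_{N}U^{\ast}$. Its entries are the errors in a commutation relation:
\begin{equation}
N\Delta_{(j,b),(i,a)}=\xi_{i}^{a}\xi_{j}^{b}-\sum_{a',b'}r_{N}(a,b,a',b')\,\xi_{j}^{b'}\xi_{i}^{a'}. \label{delta}
\end{equation}
The individual errors need not be small, as the case of free variables shows. Nevertheless, the $4$-norm of $\Delta$ can be estimated.

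\begin{lemma}
\label{stab}$\Vert\Delta\Vert_{4}^{4}\leq3(\beta_{N}-\tr Q_{N}^{4})+O(\varepsilon_{N})$.
\end{lemma}

\textbf{Proof:} Let $P=UQ_{N}U^{\ast}$, so that $T=P+\Delta$. Expanding and using the trace property, we get
\begin{align*}
\Tr T^{4}-4\Tr(TP^{3})+3\Tr P^{4}
&=\Tr\big(\Delta^{4}+4\Delta^{3}P+4\Delta^{2}P^{2}+2\Delta P\Delta P\big)\\
&=\tfrac{1}{3}\Vert\Delta\Vert_{4}^{4}+\tfrac{3}{2}\big\Vert\Delta P+P\Delta+\tfrac{2}{3}\Delta^{2}\big\Vert_{2}^{2}+\tfrac{1}{2}\Vert\Delta P-P\Delta\Vert_{2}^{2}.
\end{align*}
Let $H=U^{\ast}U$. Its entries are $H_{(b,b'),(a,a')}=\delta_{ab}V_{N}^{b'a'}(1)$, and
\[
\Tr P^{4}=\Tr(Q_{N}H)^{4},\qquad\Tr(TP^{3})=\Tr(U^{\ast}TU\,Q_{N}HQ_{N}HQ_{N}).
\]
The matrices $Q_{N}$, $H$ and $U^{\ast}TU$ have the fixed size $d^{2}$, and their entries are bounded in every $L^{p}$. Also, $\Vert H-I\Vert_{2}=O(\varepsilon_{N})$. We can therefore replace the factors $H$ by $I$, one at a time, with an error $O(\varepsilon_{N})$. Both traces then become $\tr Q_{N}^{4}$, and the left-hand side of the identity is $\beta_{N}-\tr Q_{N}^{4}+O(\varepsilon_{N})$. QED.

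\medskip

This proves the inequality in the theorem. It also shows that $\Vert\Delta\Vert_{4}\rightarrow0$ if $\beta_{N}\rightarrow\tr Q^{4}$. The next lemma plays the role of Lemma \ref{swap}.

\begin{lemma}
\label{count}(1) If the points $s$ and $s+1$ form a chord $c$ of $\pi$, then
\[
\Sigma_{\pi}=t_{c}\,\Sigma_{\pi\setminus c}\circ C_{s}+O(\varepsilon_{N}),
\]
where $C_{s}$ replaces $e_{a}\otimes e_{b}$ in the places $s,s+1$ by $\delta_{ab}$.\newline
(2) If $s$ and $s+1$ are ends of two crossing chords, then
\[
\Sigma_{\pi}=\Sigma_{\pi'}\circ(R_{N})_{s}+O(\Vert\Delta\Vert_{4}),
\]
where $\pi'$ is obtained by interchanging these two ends, and every chord keeps its time.
\end{lemma}

\textbf{Proof:} Fix the indices of all other chords. The estimates below are uniform in these indices, so they persist after the normalized summation over them.

In (1), the summation over the index of $c$ produces the factor $V_{N}^{ab}(t_{c})$. The product of the other letters is bounded in $L^{2}$. Replacing this factor by $t_{c}\delta_{ab}I$ therefore costs $O(\varepsilon_{N})$.

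In (2), the two chords cross, so a cyclic rotation brings the word to the form
\[
\xi_{i}^{a}\xi_{j}^{b}\,A_{1}\,\xi_{i}^{c}\,A_{2}\,\xi_{j}^{h}\,A_{3},
\]
where $A_{1}$, $A_{2}$, $A_{3}$ are products of fixed letters. Define a column $Y$ and a row $Y'$ by
\[
Y_{(i,a)}=N^{-1/2}A_{1}\xi_{i}^{c}A_{2},\qquad Y'_{(j,b)}=N^{-1/2}\xi_{j}^{h}A_{3},
\]
for the given $a$ and $b$ and for $i$ and $j$ in their ranges of summation. Let all other entries be zero. By (\ref{delta}), the error of the interchange, summed over $i$ and $j$ with the factor $N^{-2}$, is $\Tr(\Delta YY')$. We have
\[
|\Tr(\Delta YY')|\leq\Vert\Delta\Vert_{4}\Vert Y\Vert_{4}\Vert Y'\Vert_{2}.
\]
Finally, $\Vert Y\Vert_{4}^{2}=\Vert Y^{\ast}Y\Vert_{2}\leq\sum_{i}\Vert Y_{(i,a)}\Vert_{4}^{2}=O(1)$ and $\Vert Y'\Vert_{2}^{2}=\sum_{j}\Vert Y'_{(j,b)}\Vert_{2}^{2}=O(1)$. QED.

\medskip

\emph{Sufficiency.} Suppose that $\beta_{N}\rightarrow\tr Q^{4}$, so that both errors in Lemma \ref{count} tend to zero. We first check that $R$ is a twist. For $u=\sum u_{ab}\,e_{a}\otimes e_{b}$, write $u(i,j)=\sum u_{ab}\,\xi_{i}^{a}\xi_{j}^{b}$. Then
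\[
\langle v,R_{N}u\rangle=N^{-2}\sum_{i,j}\langle v(j,i),u(i,j)\rangle,
\]
so $R_{N}$ is self-adjoint. By part (1) of the lemma, $N^{-2}\sum_{i,j}\Vert u(i,j)\Vert_{2}^{2}\rightarrow\Vert u\Vert^{2}$. The Cauchy--Schwarz inequality now gives $\Vert R\Vert\leq1$.

Consider $\pi=\{\{1,4\},\{2,5\},\{3,6\}\}$ with all times equal to $1$. We can reverse the order of the last three points by interchanges at $s=4,5,4$ or at $s=5,4,5$. Each of these steps removes a crossing, and both routes end with three nested chords. For $\eta\in(\C^{d})^{\otimes3}$, Lemma \ref{count} shows that $\Sigma_{\pi}(e_{a}\otimes e_{b}\otimes e_{c}\otimes\eta)$ converges to both
\[
\langle e_{c}\otimes e_{b}\otimes e_{a},R_{1}R_{2}R_{1}\eta\rangle\qquad\text{and}\qquad\langle e_{c}\otimes e_{b}\otimes e_{a},R_{2}R_{1}R_{2}\eta\rangle.
\]
This proves (\ref{YB}).

Now let $\pi$ be arbitrary. Let $s$ be the largest left end of a chord, and let $s+k$ be its partner. The points between them are right ends of chords that cross $\{s,s+k\}$. We apply part (2) of the lemma $k-1$ times to bring the point $s+k$ next to $s$, and then apply part (1). The chord disappears and contributes its time as a factor. The tensor in the places to the right of $s$ is acted on by $\ell_{e_{a_{s}}}^{\ast}R_{1}\cdots R_{k-1}$, up to an error that tends to zero. This is rule 2 in the definition of the weights. Repeating the step, we obtain
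\begin{equation}
\Sigma_{\pi}(e_{a_{1}}\otimes\cdots\otimes e_{a_{m}})\rightarrow w_{\pi}(e_{a_{1}},\ldots,e_{a_{m}})\prod_{c\in\pi}t_{c}. \label{limit}
\end{equation}
By (\ref{pairs}), $S_{N}$ converges to the Brownian motion with twist $R$.

\medskip

\emph{Necessity.} We first recover the individual pairings from the moments of the process.

\begin{lemma}
\label{recover}Assume (i) and (ii), and suppose that the joint moments of $S_{N}$ of order $m$ converge to those of a scalar twisted Brownian motion. Then (\ref{limit}) holds, with the weights of this motion, for every pairing of $m$ points whose chords all have the same time $t$.
\end{lemma}

\textbf{Proof:} Divide $[0,t]$ into $L$ equal intervals and assign different intervals to different chords. Consider the product of $m$ increments of $S_{N}$ in which the $s$-th factor is the increment of $S_{N}^{a_{s}}$ over the interval assigned to its chord. By Condition S, its expectation is exactly the part of $\Sigma_{\pi}$ in which every index lies in its assigned interval. By (\ref{wick}), this expectation tends to $(t/L)^{m/2}w_{\pi}$. We sum over all assignments. In the remaining terms of $\Sigma_{\pi}$ two indices lie in the same interval, and these terms contribute $O(1/L)$ for large $N$. Letting $N\rightarrow\infty$ and then $L\rightarrow\infty$ gives the result. QED.

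\medskip

Suppose that the joint moments of order $8$ converge to those of the Brownian motion with twist $R$. Apply the lemma to $\pi=\{\{1,6\},\{2,5\},\{3,8\},\{4,7\}\}$. It shows that $\beta_{N}$ tends to the sum of $w_{\pi}(e_{a},e_{b},e_{c},e_{h},e_{b},e_{a},e_{h},e_{c})$ over $a,b,c,h$. To compute this weight, we start from $e_{b}\otimes e_{a}\otimes e_{h}\otimes e_{c}$ and apply $\ell_{e_{h}}^{\ast}R_{1}R_{2}$, $\ell_{e_{c}}^{\ast}R_{1}R_{2}$, $\ell_{e_{b}}^{\ast}$ and $\ell_{e_{a}}^{\ast}$, in this order. By (\ref{RQ}) and the cyclicity of $r$,
\begin{align*}
\lim\beta_{N}&=\sum r(a,h,a',h')\,r(b,h',b',h)\,r(a',c,a,c')\,r(b',c',b,c)\\
&=\sum r(a,h,a',h')\,r(h,b,h',b')\,r(b,c,b',c')\,r(c,a,c',a')=\tr Q^{4},
\end{align*}
where the sums are over all eight labels.

\medskip

\emph{Existence.} We use the following result from \cite{BS94}. For a scalar twist of norm less than $1$, the field operators on the twisted Fock space are bounded and self-adjoint, and if $r$ is cyclic, then the vacuum state is a trace on the algebra that they generate. Given a twist $R$ with a cyclic $r$, apply this result to the space $\C^{d}\otimes\C^{N}$ and to the tensor product of $(1-1/N)R$ with the flip of $\C^{N}\otimes\C^{N}$. We obtain variables $\xi_{i}^{a}$ with the joint moments
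\[
E(\xi_{i_{1}}^{a_{1}}\cdots\xi_{i_{m}}^{a_{m}})=\sum_{\pi}(1-1/N)^{\mathrm{cr}(\pi)}w_{\pi}(e_{a_{1}},\ldots,e_{a_{m}}),
\]
where the sum is over the pairings that join only equal indices. Assumptions (i)--(iv) can be read off this formula, and by (\ref{pairs}) the sums converge to the Brownian motion with twist $R$. This completes the proof of Theorem \ref{crit}. QED.

\bigskip

\textbf{Proof of Corollary \ref{cor2}:} (a) Lemma \ref{recover} with $m=2$ and $m=4$ gives $EV_{N}^{ab}(t)\rightarrow t\delta_{ab}$ and $\Vert V_{N}^{ab}(t)\Vert_{2}^{2}\rightarrow t^{2}\delta_{ab}$. This is (iii). Applied to the crossing pairing of four points, the lemma shows that $R_{N}$ tends to the given twist, which is (iv). The computation for $m=8$ then gives $\beta_{N}\rightarrow\tr Q^{4}$, and Theorem \ref{crit} applies.

(b) For $d=1$ we have $R=Q=q$. Sufficiency is contained in Theorem \ref{crit}, and necessity was shown in the proof of (a).

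(c) For a polynomial $p$ in $k$ non-commuting variables, put
\[
\varphi_{N}(p)=N^{-k}\sum_{i_{1},\ldots,i_{k}}E\,p(\xi_{i_{1}},\ldots,\xi_{i_{k}}).
\]
This defines a permutation-invariant tracial state on the universal $C^{\ast}$-algebra generated by self-adjoint variables that are indexed by $\mathbb{Z}$ and satisfy the given norm bound. Every subsequence has a further subsequence along which $\varphi_{N}$ converges. The GNS construction for the limit gives a bounded exchangeable sequence $\{\eta_{i}\}$. Coincidences among $i_{1},\ldots,i_{k}$ have frequency $O(1/N)$, so this sequence satisfies Condition S. In particular, $E_{\B}(\eta_{1})=0$. By (\ref{pairs}) and (\ref{word}), the moments of $S_{N}(1)$ converge along the subsequence to those of $Z(\eta_{1},1)$. The limit moment of order $2m$ is at most $C^{m}(2m-1)!!$, so these moments determine a unique law, and the spectral measures converge to it. QED.

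\section{Concluding Remarks}

Both proofs rest on the fact that a crossing can be removed by an operation on two neighboring letters. The product of these letters need not be close to any combination of products in the opposite order. It is enough that the difference be invisible when it is tested against $ab$, where each factor misses one of the two indices. In Theorem \ref{exch} this holds because the rest of the word can be moved into $\B$. In Theorem \ref{crit} it holds because such a test is a product of a column and a row, and so it is controlled by the $4$-norm.

The algebra $\B$ is isomorphic to the algebra of the whole sequence. Theorem \ref{exch} therefore describes the structure of every limit, but it does not give a list of the limit laws. It would be interesting to know how small the algebra of coefficients can be made for a given sequence. Two other questions are not treated here. One is the extension to states that are not traces. The other is whether the gap $\beta_{N}-\tr Q_{N}^{4}$ controls the Kolmogorov distance to the limit law at a polynomial rate.

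\end{document}
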